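# A Sharp Per-Chase Speed Margin for Guarding a Target Area from Cooperative Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the target guarding game of Lee, Das, Shishika, and Bakolas, a unit-speed defender captures $m$ slower attackers in a prescribed order. The proposed Value $V$ is the optimum of a program over straight-line plays. We show that the defender cannot always secure $V$, and we find the extra speed that restores this guarantee. Let $\sigma(\nu)$ solve $\sigma\tanh(\nu\sigma)=\nu$. A defender that chases each attacker of speed $\nu_i$ at speed $\sigma(\nu_i)$, and the last attacker at unit speed, secures $V$ in every instance. The function $\sigma$ is sharp. With two attackers in dimension at least two and unit speed in the last chase, any lower speed in the first chase fails for some ball-shaped target. If the second attacker is slow enough, such a speed does not even secure a fixed positive fraction of $V$. The supremum of $\sigma$ is $1.19967\ldots$. For a defender with one constant speed, facing attackers of speed at most $\nu$, we determine the required margin within a factor $1+\nu$.

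## I. Introduction

Target guarding games are often solved geometrically. One assumes straight-line motion, optimizes over the capture points, and then argues that the defender can hold the attackers to this optimum however they move.

The method goes back to Isaacs [2], and it is well justified against one slower attacker. Capture can be confined to the initial Apollonius ball, exactly by parallel navigation [3] and approximately by position feedback [4]. For convex targets, the method has been verified through the Isaacs equation [5] and, with positive capture radii, in discrete time [6].

Less is known when one defender faces several attackers. Two cooperative attackers and a half-planar target are treated in [7]–[9], with singular surfaces analyzed in [9]. Attackers that do not cooperate are treated in [10], [11]. In minimum-time pursuit of two evaders with a free capture order, curved optimal motion was found in [12]. The closest work is that of Lee et al. [1], who allow any number of heterogeneous attackers and a convex target. They derive a nonconvex program for the capture points and identify its optimal value $V$ with the Value wherever the minimizer is unique and avoids the target. They expect multiple minimizers to cause the defender only a momentary dilemma.

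This paper measures how far that solution is from a valid guarantee. The program in [1] charges each chase the distance between its endpoints. A weaving attacker can make the chase last longer than this, and its teammates gain the difference. We show that the resulting loss in payoff can be an arbitrarily large factor. We therefore measure the gap in defender speed, an idea borrowed from online scheduling [13].

Our contributions are as follows.

1. We solve the one-on-one game whose payoff is the ratio of capture time to the defender's displacement (Theorem 1).
2. We prove that the speeds $\sigma(\nu_1),\dots,\sigma(\nu_{m-1}),1$ secure $V$ at every state, without knowledge of the weights or the target (Theorem 2).
3. We give matching lower bounds for two attackers in dimension at least two, with unit speed in the last chase (Theorems 3 and 4). One example satisfies the hypotheses of [1, Theorem 2].
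4. We show that the least sufficient constant speed against attackers of speed at most $\nu$ is $1+\nu^2/6+O(\nu^3)$ as $\nu\to0$ (Corollary 1).

Two ingredients come from Rado's lion and man problem [14]: the lion's radial strategy, also known as motion camouflage [15], and Besicovitch's rule of turning away from the lion's side. To our knowledge, the exact ratio, the radial profile that attains it, and the speed threshold are new.

Section II states the problem, and Section III solves the one-on-one game. Section IV proves the bounds for several attackers. Section V gives numerical values, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $x\cdot y$ for the inner product, and $[m]=\{1,\dots,m\}$. The dimension is $n\ge2$, and $e_1,e_2$ are the first two coordinate vectors.

### B. Problem Statement

A defender $D$ and attackers $A_1,\dots,A_m$ follow Lipschitz paths in $\mathbb R^n$ from an initial state $\mathbf x^0$. Attacker $A_i$ has speed at most $\nu_i\in(0,1)$. The target is $\mathcal T=\{h\le0\}$, where the proximity function $h$ is convex and $C^2$.

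The capture order is prescribed. Set $t_0=0$, $p_0=x_D^0$, and
$$t_i=\inf\{t\ge t_{i-1}:x_D(t)=x_{A_i}(t)\},\qquad p_i=x_{A_i}(t_i).$$
The defender maximizes, and the attackers minimize,
$$J=\sum_{i=1}^m\theta_ih(p_i),\qquad \theta_i>0,\quad \sum_i\theta_i=1.$$
We put $J=-\infty$ if some attacker is never captured.

During the $i$-th chase $[t_{i-1},t_i]$, the defender has speed at most $s_i\ge1$. The game of [1] has all $s_i=1$, and its candidate Value is
$$V(\mathbf x^0)=\min_{\mathbf p}\sum_{i=1}^m\theta_ih(p_i)\quad\text{s.t.}\quad\frac{\|p_j-x_{A_j}^0\|}{\nu_j}\le\sum_{i=1}^j\|p_i-p_{i-1}\|,\quad j\in[m].\tag{P}$$
Throughout, $V$ refers to this unit-speed program. Its feasible set $\mathcal A(\mathbf x^0)$ is nonempty and compact, because each $\nu_j<1$.

We use three terms.

- The defender **secures** $w$ if it has a nonanticipative strategy that yields $J\ge w$ against all attacker paths.
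- The attackers **enforce** $w$ if they have a strategy that observes $x_D$ finitely many times, stays outside $\mathcal T$, and yields $J\le w$ against every defender path. In that case no larger number can be secured, even with randomization.
- A state is **protected** if no $\mathbf p\in\mathcal A(\mathbf x^0)$ has a component in $\mathcal T$. Such states belong to the set $\mathcal X$ of [1].

In [1], only captures outside $\mathcal T$ are counted, whereas we evaluate $J$ wherever capture occurs. Our lower bounds hold under either convention.

**Problem 1.** Find how large the speeds $s_i$ must be for $D$ to secure $V(\mathbf x^0)$ for all $h$, $\theta$, and $\mathbf x^0$.

## III. Preliminary: Single-Attacker Game

Let $D$ start at the origin with speed bound $s$. Let one attacker start at distance $d>0$ with speed bound $\nu<s$. Denote their positions by $x(t)$ and $y(t)$, and define
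$$\mu=\frac\nu s,\qquad c(\mu)=\sqrt{\frac{\operatorname{artanh}\mu}{\mu}}.$$

We first recall the classical property of parallel navigation [3].

**Lemma 1.** If $s=1$, then $D$ can capture in finite time while ensuring $\|y(t)-y(0)\|\le\nu\|y(t)\|$ up to capture.

*Proof.* Let $e=y(0)/d$, and take $\dot x=\dot y+\lambda e$, where $\lambda\ge1-\nu$ is the positive solution of $\|\dot x\|=1$. Then $y-x=(d-\int_0^t\lambda)e$, so capture occurs.

The vector $\dot y/\lambda$ lies in the ball $B_0=\{\zeta:\|\zeta\|\le\nu\|\zeta+e\|\}$, which contains $0$. By convexity, $y(t)-y(0)\in(\int_0^t\lambda)B_0\subset dB_0$. This is the claim. ∎

Lemma 1 controls where capture occurs. When other attackers are still moving, the duration of the chase also matters. The next theorem shows that the game with payoff $st_1/\|p_1\|$, minimized by $D$, has value $c(\mu)$.

**Theorem 1.**

1. The defender can capture in finite time while ensuring $st\le c(\mu)\|y(t)\|$ up to capture.
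2. Let $0<\bar\tau<\operatorname{artanh}\mu$. Using finitely many observations of $x$, the attacker can avoid capture throughout $[0,d\bar\tau/\nu]$ while moving at speed $\nu$ with
$$\|y(t)\|=d\sqrt{\tau\coth\tau},\qquad\tau=\nu t/d.\tag{1}$$
If it then stops, it obtains $st_1/\|p_1\|\ge\sqrt{\bar\tau\tanh\bar\tau}/\mu$. This bound tends to $c(\mu)$ as $\bar\tau\uparrow\operatorname{artanh}\mu$.

*Proof of 1.* The defender stays on the segment from its starting point to the attacker. That is, $x=ky$, where $k(0)=0$ and $\dot k$ is the positive root of $\|\dot ky+k\dot y\|=s$. While $k\le1$ and $y\ne0$, this root exists and is locally Lipschitz in $k$. The rule therefore defines a unique nonanticipative motion.

Set $P=k\|y\|^2$ and $Q=\operatorname{artanh}(\mu k)$. Expanding $\|\dot x\|^2$ gives
$$\dot k\dot P=s^2-k^2\|\dot y\|^2\ge s^2(1-\mu^2k^2).\tag{2}$$
Thus $P$ increases, and $\|y\|^2\ge P$ keeps $y$ away from the origin. Since $\dot k\ge(s-\nu)/(d+\nu t)$, the value $k=1$ is reached in finite time.

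By (2), $\dot P\dot Q\ge\mu s^2$. Since $P(0)=Q(0)=0$, the Cauchy–Schwarz inequality yields
$$s\sqrt\mu\,t\le\int_0^t\sqrt{\dot P\dot Q}\le\sqrt{P(t)Q(t)}\le\|y(t)\|\sqrt{\operatorname{artanh}\mu}.$$

*Proof of 2.* Choose units with $d=s=1$. Then $\tau=\mu t$, and the horizon is $T=\bar\tau/\mu$.

*Auxiliary functions.* On $[0,T]$, define the smooth functions
$$R=\sqrt{\tau\coth\tau},\qquad k=\frac{\tanh\tau}{\mu},\qquad\rho=kR,\qquad C=\cosh^2\tau.$$
Here $R\ge1$ and $k<1$, so $R-\rho>0$. The inequalities $0\le\sinh\tau\cosh\tau-\tau\le\sinh^2\tau$ give $0\le\dot R\le\mu/2$. Hence
$$\omega=\frac{\sqrt{\mu^2-\dot R^2}}{R}$$
is smooth and lies in $(0,\mu]$.

Since $kR^2=t$ and $\dot k=1-\mu^2k^2$, we have $\dot\rho^2-k^2\dot R^2=\dot k\,\frac{d}{dt}(kR^2)=1-\mu^2k^2$. Equivalently,
$$\dot\rho^2+\rho^2\omega^2=1.\tag{3}$$
Put $\alpha=C\dot\rho>0$ and $\beta=C\rho\omega\ge0$, so that $\alpha^2+\beta^2=C^2$. From $\rho^2=\tau\tanh\tau/\mu^2$ we obtain
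$$\alpha\rho=\frac{\sinh\tau\cosh\tau+\tau}{2\mu},\qquad\frac{d}{dt}(\alpha\rho)=C.\tag{4}$$
Equations (3) and (4) give $\dot\alpha\rho=C\rho^2\omega^2$, that is, $\dot\alpha=\beta\omega$. Differentiating $\alpha^2+\beta^2=C^2$ then gives $\beta(\alpha\omega+\dot\beta)=C\dot C\ge0$. Since $\beta>0$ for $t>0$,
$$\dot\alpha-\beta\omega=0,\qquad\Gamma:=\alpha\omega+\dot\beta\ge0.\tag{5}$$

*The strategy.* Fix a plane through the two initial positions. Let $e(\psi)$ be its unit vector at angle $\psi$, and let $e^\perp=de/d\psi$. The attacker follows $y=Re(\psi)$.

At each time $j\delta$, it picks a sign $\chi\in\{\pm1\}$ with $\chi\,e^\perp\cdot x\le0$. It uses $\dot\psi=\chi\omega$ until the next observation. Its speed is $\mu$, and (1) holds.

*Verification.* Take any defender path, and set $\xi=e\cdot x$ and $\eta=-\chi\,e^\perp\cdot x$. Between observations,
$$\dot\xi=e\cdot\dot x-\omega\eta,\qquad\dot\eta=-\chi\,e^\perp\cdot\dot x+\omega\xi.$$
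Each observation replaces $\eta$ by $|\eta|$. Since $|\dot\eta|\le1+T$, we always have $\eta\ge-(1+T)\delta$.

Consider $Z=\alpha\xi-\beta\eta$. It starts at $0$ and does not increase at observations. Between observations, (5) gives
$$\dot Z=(\alpha e+\chi\beta e^\perp)\cdot\dot x-\Gamma\eta\le C+(1+T)\delta\max\Gamma.$$
By (4), $Z\le\alpha\rho+M\delta$, where $M=T(1+T)\max\Gamma$.

Capture at a time in $[0,T]$ would mean $\xi=R$ and $\eta=0$, and hence $\alpha(R-\rho)\le M\delta$. The left side has a positive minimum on $[0,T]$. For small $\delta$, chosen independently of the defender's path, capture is therefore impossible. The last assertion follows from (1). ∎

## IV. Main Results

### A. A Sufficient Speed Margin

For $\nu\in(0,1]$, let $\sigma(\nu)$ be the unique positive solution of
$$\sigma\tanh(\nu\sigma)=\nu,\qquad\text{equivalently}\qquad c(\nu/\sigma)=\sigma.\tag{6}$$
Since $\tanh\nu<\nu$, we have $\sigma(\nu)>1$. The function $c(\mu)^2=\sum_{j\ge0}\mu^{2j}/(2j+1)$ is increasing, so $\sigma$ is increasing too. It is continuous, and
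$$\sigma(\nu)=1+\frac{\nu^2}{6}+O(\nu^4),\qquad\sigma(1)=1.19967\ldots<1.2.$$

**Theorem 2.** Suppose $s_i\ge\sigma(\nu_i)$ for all $i<m$, and $s_m\ge1$. From every state $\mathbf x^0$, the defender has a strategy, independent of $h$ and $\theta$, that captures all attackers with $\mathbf p\in\mathcal A(\mathbf x^0)$. In particular, it secures $V(\mathbf x^0)$.

*Proof.* In chase $i<m$, apply Theorem 1(1) at speed $\sigma(\nu_i)$, with origin $p_{i-1}$. By (6),
$$t_i-t_{i-1}\le\|p_i-p_{i-1}\|.$$
This also holds for a chase of zero duration. For $j<m$, it follows that
$$\frac{\|p_j-x^0_{A_j}\|}{\nu_j}\le t_j\le\sum_{i=1}^j\|p_i-p_{i-1}\|.$$
In the last chase, apply Lemma 1 to get $\|p_m-x_{A_m}(t_{m-1})\|\le\nu_m\|p_m-p_{m-1}\|$. Adding $\|x_{A_m}(t_{m-1})-x^0_{A_m}\|\le\nu_mt_{m-1}$ gives the last constraint of (P). ∎

**Remark 1.** This strategy uses the pursued attacker's current velocity. Position measurements suffice if an arbitrarily small loss is allowed. In each chase, $D$ follows the ideal path with a lag $\delta$ and finishes by pure pursuit, which takes time $O(\delta)$. The constraints of (P) then hold up to $O(\delta)$. By compactness, $J\ge V-o(1)$ as $\delta\to0$.

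**Remark 2.** The same proof gives a guarantee for the original unit-speed defender. Multiply the $i$-th leg in the constraints of (P) by $c(\nu_i)$, for each $i<m$. That defender secures the infimum of the modified program.

### B. Proof of Sharpness

All our examples have $m=2$ and $x_D^0=0$. We write $\sigma=\sigma(\nu_1)$ and $b=1/\sigma\in(5/6,1)$. The first attacker always uses the following maneuver.

**Lemma 2.** Let $\|x^0_{A_1}\|=b$ and $1\le T<\sigma/s_1$. Then $A_1$ can ensure
$$t_1\ge T,\qquad\|p_1\|=1,\qquad\|p_1-x^0_{A_1}\|\le\nu_1.$$
Its path stays in $\{\|x\|\ge b\}$ and within $1.2$ radians of its initial bearing from the origin.

*Proof.* Apply Theorem 1(2) with $s=s_1$, $\nu=\nu_1/T$, $d=b$, and $\bar\tau=\nu_1\sigma$. This is allowed because $\tanh\bar\tau=\nu_1/\sigma<\nu/s$. The maneuver lasts for time $T$ and, by (1) and (6), ends at radius $1$. There $A_1$ waits. Its path has length $\nu_1$, so its bearing changes by at most $\nu_1/b<1.2$. ∎

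Thus, when $s_1<\sigma$, the attacker can stretch a chase that (P) charges one unit of time to a duration $T>1$. Our first example turns this delay into an unbounded loss.

**Theorem 3.** Suppose that
$$\frac{\sigma(\nu_1)}{s_1}+\frac1{s_2}>2,\qquad\nu_2\le\frac{1-\nu_1}{10}.$$
(The first condition holds whenever $s_1<\sigma(\nu_1)$ and $s_2=1$.) For any weights and any $\varepsilon>0$, there are a convex $C^2$ function $h$, whose target is a ball, and a protected state at which $V>0$ and the attackers enforce $\varepsilon V$.

*Proof.* Choose $T$ with $2-1/s_2<T<\sigma/s_1$, and put $L=\nu_2(T+1/s_2)>2\nu_2$. Place $A_1$ at $be_1$ and $A_2$ at $-Le_1$. Define the convex sector
$$K=\{x:\|x\|\le1,\ \|x\|\le3\,e_1\cdot x\}$$
and the function
$$\varphi(x)=\int_{\|u\|=1}\max\Big\{0,\ u\cdot x-\max_{y\in K}u\cdot y\Big\}^3\,du.$$
This function is convex, $C^2$, and nonnegative, and it vanishes exactly on $K$. For $\Lambda>0$, let
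$$h(x)=\|x-0.3e_1\|^2-0.01+\Lambda\varphi(x).$$
The ball of radius $0.1$ about $0.3e_1$ lies in $K$, so it is the target.

*The program.* Every feasible $\mathbf p$ satisfies
$$\frac5{12}<\frac{b}{1+\nu_1}\le\|p_1\|\le\frac1{1-\nu_1}\tag{7}$$
and
$$L+e_1\cdot p_2\le\nu_2\big(2\|p_1\|+\|p_2\|\big).\tag{8}$$
By (7), $p_1\notin\mathcal T$. If $p_2\in\mathcal T$, the left side of (8) exceeds $0.2+2\nu_2$, while the right side is at most $0.2+0.4\nu_2$. Hence the state is protected.

If $p_2\in K$, then $\nu_2\|p_2\|\le e_1\cdot p_2$, and (8) forces $\|p_1\|>1$. So no feasible pair lies in $K\times K$. By compactness, $\sum_i\theta_i\varphi(p_i)$ has a minimum $\varphi_0>0$ on $\mathcal A(\mathbf x^0)$. Thus $V\ge\Lambda\varphi_0$.

*The game.* Let $A_1$ use Lemma 2. Since $\cos1.2>1/3$, we have $p_1\in K$. Let $A_2$ move to the origin at full speed and stop. For $t_1\le t<T+1/s_2$,
$$\|x_D(t)\|\ge1-s_2(t-T)>\nu_2\,(T+1/s_2-t)=\|x_{A_2}(t)\|.$$
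Hence $p_2=0\in K$. Neither path meets $\mathcal T$, and $J\le\max_Kh<2$ for every $\Lambda$. Taking $\Lambda\ge2/(\varepsilon\varphi_0)$ completes the proof. ∎

The next example shows that the threshold is the same for the quadratic proximity function used in [1], for every $\nu_2$, and at a state where (P) has a unique minimizer.

We use the following sensitivity result [16, Theorems 3.2.2 and 3.4.1]. Consider a program whose data are smooth in the variables and parameters near a local minimizer. Suppose the active constraint gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on the tangent space. Then the minimizer continues to nearby parameters as a locally unique Karush–Kuhn–Tucker point and local minimizer. Its value is $C^2$ in the parameters, with gradient equal to the parameter gradient of the Lagrangian.

**Theorem 4.** Let $\nu_1,\nu_2\in(0,1)$, $1\le s_1<\sigma(\nu_1)$, and $s_2=1$. There are weights, a function $h(x)=\|x-o\|^2-1/4$, and a protected state such that

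1. problem (P) has a unique minimizer, at which both constraints are active;
2. the attackers enforce a number strictly below $V$.

*Proof.* Fix $T\in(1,\sigma/s_1)$ and $\varepsilon>0$ with $4\varepsilon+\varepsilon^2<2(T-1)$. For large $L$, set
$$o=e_1+\varepsilon e_2,\qquad x^0_{A_1}=-be_1,\qquad x^0_{A_2}=o+Le_1,$$
$$\lambda=\frac{2\nu_2}{(1+\nu_2)^2},\qquad\frac{\theta_2}{\theta_1}=\frac{2}{\lambda L}.$$
The first constraint of (P) confines $z=p_1$ to the ball $B=\{z:\|z+be_1\|\le\nu_1\|z\|\}$, which lies in $\{e_1\cdot z<0\}$.

*Eliminating $p_2$.* Substitute $p_2=o+Lu$. For given $z$, the least feasible value of $\|p_2-o\|^2$ is $L^2N\big(\|z\|/L,(z-o)/L\big)$, where
$$N(\ell,\zeta)=\min\big\{\|u\|^2:\ \|u-e_1\|/\nu_2-\|u-\zeta\|\le\ell\big\}.$$
At $(\ell,\zeta)=0$, the feasible set is a ball, and the unique minimizer is $u=e_1/(1+\nu_2)$. The constraint gradient there is $-(1+1/\nu_2)e_1$, and the multiplier is $\lambda$. On the tangent space, the Hessian of the Lagrangian is $2+\lambda(1+\nu_2)(\nu_2^{-2}-1)>0$ times the identity.

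The sensitivity result therefore applies. By compactness, global minimizers for nearby parameters are close to this point, so they coincide with the local branch. Hence, near $0$, the minimizer is unique, its constraint is active, and $N$ is $C^2$ with
$$N(0)=(1+\nu_2)^{-2},\qquad\partial_\ell N(0)=-\lambda,\qquad\nabla_\zeta N(0)=\lambda e_1.$$
In particular, every feasible $p_2$ is far from $o$ when $L$ is large. Since $\mathcal T\subset\{e_1\cdot x\ge1/2\}$ also misses $B$, the state is protected.

By Taylor expansion, the objective of (P), minimized over $p_2$ and divided by $\theta_1$, equals
$$C_L+F(z)+O(1/L),\qquad F(z)=\|z\|^2-2\|z\|-2\varepsilon\,e_2\cdot z.\tag{9}$$
The error bound holds in the $C^2$ norm on a neighborhood of $B$, and the constant is
$$C_L=\|o\|^2-\frac94+\frac{2L}{\lambda(1+\nu_2)^2}.$$
Since $F(z)\ge\|z\|^2-2(1+\varepsilon)\|z\|\ge-(1+\varepsilon)^2$,
$$V/\theta_1\ge C_L-(1+\varepsilon)^2-O(1/L).\tag{10}$$

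*Uniqueness.* A critical point of $F$ must be parallel to $e_2$, so $F$ has none in $B$. For large $L$ the same holds for (9), whose minimizers thus lie on the sphere $\partial B$.

On this sphere, $q=\|z\|^2$ is a nonconstant affine function of $e_1\cdot z$. The component of $z$ orthogonal to $e_1$ can be written $r(q)v$ with $\|v\|=1$. The graph of $r$ is a half-ellipse, so $r$ is concave with infinite slopes at both ends. In these coordinates,
$$F=q-2\sqrt q-2\varepsilon\,r(q)\,e_2\cdot v.$$
The function $q-2\sqrt q-2\varepsilon r(q)$ has positive second derivative and a unique minimizer, which is interior. Hence $F|_{\partial B}$ has a unique minimizer, with $v=e_2$ and positive definite Hessian. Uniqueness persists under perturbations that are small in $C^2$. This proves the first assertion.

*The game.* Let $A_1$ use Lemma 2, so that $\|p_1\|=1$ and $t_1\ge T$. Let $A_2$ move toward $o$ at full speed and stop at distance $L/3$ from it. Neither path meets $\mathcal T$.

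Write $\varrho=\|p_2-o\|$. If $A_2$ is captured while moving, then
$$\frac{L-\varrho}{\nu_2}=t_2\ge T+e_1\cdot(p_2-p_1)=T+\varrho+e_1\cdot(o-p_1).$$
Consequently,
$$\varrho\le\frac{L-\nu_2\big(T+e_1\cdot(o-p_1)\big)}{1+\nu_2}.$$
For large $L$, this also holds if $A_2$ has stopped. Squaring and substituting into $J$ gives
$$J/\theta_1\le C_L+1-2T+2\varepsilon+O(1/L).\tag{11}$$
By (10) and (11), $(V-J)/\theta_1\ge2(T-1)-4\varepsilon-\varepsilon^2-O(1/L)$, uniformly over defender paths. This is positive for large $L$. ∎

**Remark 3.** With $s_1=s_2=1$, this state satisfies the hypotheses of [1, Theorem 2], yet $V$ is not its Value. The conclusion also holds for the feedback strategies used in [1]. Against a fixed defender strategy, the control of $A_1$ is piecewise continuous in time, and time can be read from the position of $A_2$. The argument in [1] verifies the Isaacs equation only where the minimizer is unique, but the attackers need not keep the play in that region.

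The last example allows more speed in the final chase than Theorem 3 does.

**Theorem 5.** Suppose $\sigma(\nu_1)/s_1+\nu_1/s_2>1+\nu_1$. For all sufficiently small $\nu_2$, there are weights, a smooth convex $h$ with a nonempty compact target, and a protected state at which the attackers enforce a number strictly below $V$.

*Proof.* Choose $T<\sigma/s_1$ such that $\Delta=T-1-\nu_1(1-1/s_2)>0$. Place $A_1$ at $a=be_1$ and $A_2$ at $a+Le_1$, where $L=3\nu_2$. Define
$$H(x)=\|x\|+\|x-a\|,\qquad\kappa=\frac{1+\nu_2}2,\qquad G(\mathbf p)=\nu_2H(p_1)+\kappa\big(H(p_2)-b\big).$$

*The program.* Let $\mathbf p$ be feasible and put $w=p_2-a$. The second constraint and the inequality $e_1\cdot w\le\|w\|$ give
$$L\le\nu_2H(p_1)+e_1\cdot w+\nu_2\|w\|\le\nu_2H(p_1)+\kappa\big(e_1\cdot w+\|w\|\big)\le G(\mathbf p).$$

*The game.* Let $A_1$ use Lemma 2, and put $\ell=\|p_1-a\|\le\nu_1$. Let $A_2$ move to $a$ at full speed and stop. Then $p_2=a+\varrho e_1$ with $0\le\varrho\le L$, and
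$$G=\nu_2(1+\ell)+(1+\nu_2)\varrho.$$
If $\varrho=0$, then $G\le L-\nu_2$. Otherwise $(L-\varrho)/\nu_2=t_2\ge T+\ell/s_2-L$, which gives $G\le L-\nu_2(\Delta-6\nu_2)$. For $\nu_2<\Delta/6$, there is thus a uniform gap below $L$.

*Smoothing.* Take $\theta_1:\theta_2=\nu_2:\kappa$ and
$$h(x)=(1+\varepsilon)\sqrt{\|x\|^2+\varepsilon^4}+\sqrt{\|x-a\|^2+\varepsilon^4}-b-\frac{\varepsilon b}4.$$
As $\varepsilon\to0$, this converges to $H-b$ uniformly on bounded sets, so the gap persists for small $\varepsilon$.

For small $\varepsilon$ we also have $h(0)<0$, while $h(x)\ge\varepsilon(\|x\|-b/4)$. The target is therefore nonempty and lies in $\{\|x\|\le b/4\}$. Both attacker paths avoid this ball. Feasible pairs satisfy $\|p_1\|\ge b/2$ and $\|p_2-a\|=O(\nu_2)$, so the state is protected for small $\nu_2$. ∎

We can now collect our answers to Problem 1.

**Corollary 1.**

1. Let $m=2$ and $s_2=1$, and fix any $\nu_1,\nu_2$. The defender secures $V$ in all instances if and only if $s_1\ge\sigma(\nu_1)$.
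2. The least $s$ for which the speeds $(s,\dots,s,1)$ secure $V$ in all instances, for all $m$ and all attacker speeds, is $1.19967\ldots$, the root of $s\tanh s=1$.
3. Let $s_i=f(\nu_i)$ in every chase, where $f\ge1$ and $f(\nu)\to1$ as $\nu\to0$. The defender secures $V$ in all instances if and only if $f\ge\sigma$ on $(0,1)$. Otherwise, no fixed positive fraction of $V$ can be secured at all protected states.
4. Let $\bar s(\nu)$ be the infimum of the constant speeds that secure $V$ in all instances with $\max_i\nu_i\le\nu$. Then
$$\frac{\sigma(\nu)-1}{1+\nu}\le\bar s(\nu)-1\le\sigma(\nu)-1.$$
In particular, $\bar s(\nu)=1+\nu^2/6+O(\nu^3)$.

*Proof.* Theorem 2 gives every sufficiency claim. Theorem 4 gives necessity in 1, and also in 2 on letting $\nu_1\uparrow1$. For 3, if $f(\nu_1)<\sigma(\nu_1)$, then Theorem 3 applies for all small $\nu_2$. For 4, apply Theorem 5 with $\nu_1=\nu$ and $s_1=s_2<(\sigma(\nu)+\nu)/(1+\nu)$. ∎

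## V. Numerical Example

The table lists the sharp per-chase speed and the lower bound for a constant speed. For comparison, it also lists $\sqrt{1+\nu^2}$. This is the bound obtained by using parallel navigation in the proof of Theorem 2, since that strategy advances along a fixed line of sight at rate at least $\sqrt{s^2-\nu^2}$. The first row corresponds to the fastest attacker in the simulations of [1].

| $\nu$ | Lower bound on $\bar s(\nu)$ | $\sigma(\nu)$ | $\sqrt{1+\nu^2}$ |
|---|---|---|---|
| $1/5.5$ | 1.0047 | 1.0055 | 1.0164 |
| $0.5$ | 1.0291 | 1.0436 | 1.1180 |
| $0.75$ | 1.0594 | 1.1039 | 1.2500 |
| $0.9$ | 1.0824 | 1.1565 | 1.3454 |
| $\to1$ | 1.0998 | 1.1997 | 1.4142 |

For a concrete case of Theorem 3, take a unit-speed defender at the origin, with $\nu_1=0.5$, $\nu_2=0.05$, and $T=1.04$. The attackers start at $(1/\sigma,0)\approx(0.958,0)$ and $(-0.102,0)$.

The second attacker needs time $2.04$ to reach the sector $K$. In any straight-line plan with $p_1\in K$, the defender can be back at the origin by time $2$. By weaving, $A_1$ ends in $K$ and still delays that return until at least time $2.04$. The payoff then stays below $2$, while $V\to\infty$ as $\Lambda\to\infty$. Raising the defender's speed by $4.4\%$ during the first chase restores the full guarantee $V$.

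## VI. Conclusion

The straight-line program of [1] can overstate the defender's guarantee by an arbitrarily large factor. It becomes a valid guarantee in every instance when each chase but the last is run at the speed solving $\sigma\tanh(\nu\sigma)=\nu$, an increase of less than $20\%$. Two attackers in the plane show that this rule cannot be lowered at any value of $\nu$. Two questions remain open: the exact constant speed $\bar s(\nu)$, and the full set of sufficient speed vectors for a fixed team of attackers.
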